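\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\mes{\mathcal{P}}
\def\St{\mathcal{S}}
\def\HH{\mathcal{H}}
\def\DD{\mathcal{D}}
\def\EE{\mathcal{E}}
\def\dd{\mathrm{d}}
\def\dt{\Delta t}
\def\dx{\Delta x}
\def\one{\mathbf{1}}
\def\lo{\underline{\ell}}
\def\hi{\overline{\ell}}

\title{Finite mean field games: the optimal order of convergence to a monotone first order mean field game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the accuracy of the entropy penalized finite Mean Field Games (MFGs) by which Hadikhanloo and Silva \cite{HS} approximate first order MFGs. We assume that the Lagrangian is uniformly convex with bounded Lipschitz Hessian, that the couplings are monotone, bounded and Lipschitz with Lipschitz space gradients, and that the initial density is bounded with compact support. The steps $\dx$, $\dt$ and the entropy parameter $\epsilon$ are such that $\dt$, $\dx/\dt$ and $\epsilon/\dt$ are small. We estimate the Wasserstein distance between the laws of the discrete and continuous trajectories. For every such Lagrangian we then construct one game which satisfies the reverse inequality, with other constants. In this range of parameters, the smallest worst case error for a given $\dx$ has the exact order $(\dx^2\log(1/\dx))^{1/3}$, and it is reached only if $\epsilon$ is of order $\dt^2$. If $\epsilon\dt=O(\dx^2)$, the best order is $\dx^{1/2}$.
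\end{abstract}

\section{Introduction}

The theory of Mean Field Games (MFGs), due to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describes equilibria of games with a continuum of small players. Gomes, Mohr and Souza \cite{GMS} formulated it for finitely many states and times. Hadikhanloo and Silva \cite{HS} used these \emph{finite MFGs} to approximate first order MFGs in $\R^d$. Their players move on a grid with steps $\dx$ and $\dt$, and an entropy term of size $\epsilon$ makes the best response unique. By \cite[Theorem 4.1]{HS}, if
\begin{equation}\label{HSregime}
\dt\to0,\qquad \dx/\dt\to0,\qquad \epsilon\log(1/\dx)/\dt\to0,
\end{equation}
then every limit point of the laws $\xi$ of the discrete trajectories is an equilibrium $\xi^*$ of the continuous game. The proof is by compactness. In this article we ask how fast the convergence can be.

The method has been extended to control-affine dynamics \cite{GS}, to data with polynomial growth \cite{GSZ} and to state constraints \cite{GMiS}, again with convergence of the equilibria obtained by compactness. Other convergent schemes can be found in \cite{CS,CSZ,CC}, and a particle method is analyzed in \cite{MO} under displacement monotonicity. Rates are known for different approximations, such as vanishing viscosity \cite{TZ} and continuous time Markov chains for the master equation \cite{BC}. We are not aware of a previous error estimate for the equilibria of the scheme in \cite{HS}.

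We work with couplings that are monotone in the sense of Lasry and Lions, under the regularity assumptions {\bf(H1)}--{\bf(H3)} below, and with $\dt$, $\dx/\dt$ and $\epsilon/\dt$ small. The dimension and the horizon are arbitrary, and the value function need not be differentiable. Set $\iota=0$ if the Lagrangian $\ell$ is a quadratic polynomial and $\iota=1$ otherwise, and for $a>0$ define
\begin{equation}\label{rate}
r_a:=\dt+\sqrt{\epsilon}+\iota\,\frac{\epsilon}{\dt}+\frac{\dx}{\dt}\exp\Big(-a\,\frac{\epsilon\dt}{\dx^2}\Big).
\end{equation}
Our first result, Theorem \ref{upper}, is the estimate $d_1(\xi,\xi^*)\le Cr_{a_0}$ for an explicit $a_0$. Our second result, Theorem \ref{lower}, gives for every admissible $\ell$ a single game, independent of the discretization, for which $d_1(\xi,\xi^*)\ge c\,r_{a_1}$ for some $a_1$. If $\iota=1$, this lower bound already holds for the distributions at the final time.

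The last term in \eqref{rate} is due to the restriction of the velocities to a lattice of step $\dx/\dt$, and it decreases with $\epsilon$. Thus the entropy term can improve the accuracy. By Corollary \ref{order}, the best order is $\dx^{1/2}$ if $\epsilon\dt=O(\dx^2)$, whereas $\epsilon=\dt^2$ with a suitable $\dt$ gives
$$
d_1(\xi,\xi^*)\le C\big(\dx^2\log(1/\dx)\big)^{1/3}.
$$
No choice of parameters satisfying \eqref{HSregime} improves the power or the logarithm in the worst case.

Several ingredients come from earlier work. Entropy penalized schemes for Hamilton--Jacobi equations appear in \cite{GV}. The suppression of quantization bias by noise is known as dithering \cite{Sch}, and its analysis for Gaussian weights by Poisson summation is standard (see e.g. \cite{MR}). We use monotonicity as in the uniqueness proof of \cite{LL}. The fact that semiconcavity improves estimates after integration in space is exploited in \cite{LT} for Hamilton--Jacobi equations and in \cite{CDM} for optimal transport. The duality inequality \eqref{dual} is familiar from the stability theory of transport maps (see e.g. \cite{Gi}).

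The main point of our upper bound is that a comparison of costs, which would give the square root of the consistency error, can be refined. We treat each discretization error as a random perturbation of the cost with a small Lipschitz constant, and we show that on average such a perturbation has only a linear effect on the trajectories.

Section \ref{setting} contains the two games and our assumptions. Section \ref{onestep} describes the law of a single velocity. We prove the error estimate in Section \ref{secupper}. In Section \ref{seclower} we construct the example and deduce the optimal order.

\section{The first order MFG and its finite approximation}\label{setting}

Let $T>0$ and $\Gamma:=C([0,T];\R^d)$, with the supremum norm $\|\cdot\|$, and set $e_t(\gamma):=\gamma(t)$. We write $d_1$ for the $1$-Wasserstein distance, on $\R^d$ or on $\Gamma$, and $(\mathbf e_i)$ for the canonical basis of $\R^d$. The data are $\ell:\R^d\to\R$, $f,g:\R^d\times\mes_1(\R^d)\to\R$ and $m_0\in\mes(\R^d)$. We assume the following throughout.
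\medskip

\noindent{\bf(H1)} $\ell$ is $C^2$, $D^2\ell$ is Lipschitz, and $\lo I\le D^2\ell\le\hi I$ for some $\hi\ge\lo>0$.
\smallskip

\noindent{\bf(H2)} For $\varphi=f,g$, the functions $\varphi$ and $D_x\varphi$ are bounded and Lipschitz on $\R^d\times\mes_1(\R^d)$, and
$$
\int_{\R^d}\big(\varphi(x,\mu)-\varphi(x,\mu')\big)\,\dd(\mu-\mu')(x)\ge0\qquad\forall\;\mu,\mu'\in\mes_1(\R^d).
$$
{\bf(H3)} $m_0$ has compact support and a bounded density.
\medskip

Given $m\in C([0,T];\mes_1(\R^d))$, set
$$
G_m(\gamma):=\int_0^Tf(\gamma(t),m(t))\,\dd t+g(\gamma(T),m(T)),\qquad J_m(\gamma):=\int_0^T\ell(\dot\gamma)\,\dd t+G_m(\gamma).
$$
A measure $\xi^*\in\mes(\Gamma)$ is a \emph{MFG equilibrium} if $m(t):=e_t\sharp\xi^*$ defines such a flow, $m(0)=m_0$, and $\xi^*$-almost every $\gamma$ minimizes $J_m$ among the $W^{1,2}$ curves with the same initial point. One exists by \cite[Theorem 4.1]{HS}, whose hypotheses follow from ours.

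Let $\epsilon>0$, $\dx=1/N_s$ and $\dt=T/N$, with $N_s,N$ positive integers. Set $t_k:=k\dt$ and $\St:=\dx\,\Z^d\cap[-N_s,N_s]^d$. Let $E_x$ be the cube of side $\dx$ centered at $x$. Given a flow $M$, define on $\St$ the functions $U_N:=g(\cdot,M(T))$ and
$$
U_k(x):=\dt\,f(x,M(t_k))+\min_{\nu\in\mes(\St)}\sum_{y\in\St}\nu(y)\Big[\dt\,\ell\Big(\frac{y-x}{\dt}\Big)+U_{k+1}(y)+\epsilon\log\nu(y)\Big].
$$
Consider the Markov chain with initial law $x\mapsto m_0(E_x)$ whose transitions are the minimizers above, and let $\xi\in\mes(\Gamma)$ be the law of its piecewise affine interpolation. We call $\xi$ a \emph{discrete equilibrium} if $M(t)=e_t\sharp\xi$ for all $t$. This is the finite MFG of \cite[Section 4]{HS}, where existence is deduced from \cite[Theorem 5]{GMS}.

The minimizer is $\nu(y)=\exp\big(-[\dt\,\ell(\frac{y-x}{\dt})+\dt f(x,M(t_k))+U_{k+1}(y)-U_k(x)]/\epsilon\big)$. Taking products, the conditional law $\xi^x$ of the trajectory given its initial point $x$ is
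\begin{equation}\label{gibbs}
\xi^x(\gamma)=\exp\Big(-\frac1\epsilon\Big[\dt\sum_k\ell(V_k)+G^\Delta_M(\gamma)-U_0(x)\Big]\Big)
\end{equation}
on the paths issued from $x$ with nodes in $\St$. Here and below, sums over $k$ run from $0$ to $N-1$,
$$
V_k:=\frac{\gamma(t_{k+1})-\gamma(t_k)}{\dt},\qquad G^\Delta_M(\gamma):=\dt\sum_kf(\gamma(t_k),M(t_k))+g(\gamma(T),M(T)).
$$

We will use the parameters
$$
h:=\frac{\dx}{\dt},\qquad\theta:=\frac{\epsilon}{\dt},\qquad\lambda:=\frac{\theta}{h^2}=\frac{\epsilon\dt}{\dx^2},\qquad\sigma:=\sqrt{\theta+h^2}=h\sqrt{1+\lambda}.
$$
For $\delta\in(0,1]$, we say that the discretization is \emph{$\delta$-fine} if $\max\{\dt,h,\theta\}\le\delta$. Under \eqref{HSregime} this eventually holds for every $\delta$. The letters $c$ and $C$ denote positive constants which depend only on $d$, $T$ and the data, and which may change from line to line.

\section{The law of one step}\label{onestep}

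In this section $h,\theta\le1$. For $p\in\R^d$ and $w\in h\Z^d$ define
$$
H(p):=\sup_{v\in\R^d}\{p\cdot v-\ell(v)\},\qquad\HH(p):=\theta\log\sum_{w\in h\Z^d}e^{(p\cdot w-\ell(w))/\theta},\qquad\mu^p(w):=e^{(p\cdot w-\ell(w)-\HH(p))/\theta}.
$$
The probability $\mu^p$ has mean $\nabla\HH(p)$ and covariance $\theta D^2\HH(p)>0$. Since $\HH$ is superlinear, its Legendre transform $L$ is smooth and $\nabla L=(\nabla\HH)^{-1}$. Hence $\mu_\alpha:=\mu^{\nabla L(\alpha)}$ has mean $\alpha$, and
\begin{equation}\label{logmu}
\ell(w)+\theta\log\mu_\alpha(w)=L(\alpha)+\nabla L(\alpha)\cdot(w-\alpha)\qquad\forall\;w\in h\Z^d,\ \alpha\in\R^d.
\end{equation}

\begin{lemma}\label{step}
Set $a_0:=\pi^2/\hi$. The following assertions hold, uniformly in $p$, $\alpha$ and $w$.
\begin{itemize}
\item[{\rm(i)}] If $V$ has law $\mu_\alpha$, then $\E\,e^{\lo|V-\alpha|^2/(8\theta)}\le e^{C\sigma^2/\theta}$ and $\E|V-\alpha|^4\le C\sigma^4$. If $\lambda\ge1$, then $\mathrm{Cov}(V)\ge c\theta I$.
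\item[{\rm(ii)}] $|\nabla\HH-\nabla H|+|\nabla L-\nabla\ell|\le C\min\{\sigma,\ \iota\theta+he^{-a_0\lambda}\}$ on $\R^d$.
\item[{\rm(iii)}] There is a constant $\lambda_0\ge1$ such that, for $\lambda\ge\lambda_0$,
$$
\Big|(\HH-H)(p)-\frac\theta2\log\big((2\pi\lambda)^d\det D^2H(p)\big)\Big|\le C\theta\big(\sqrt\theta+e^{-a_0\lambda}\big).
$$
\item[{\rm(iv)}] If $w\in h\Z^d$ and $w':=w+\frac h2\mathbf e_1$, then
$$
(\HH-H)(\nabla\ell(w))-(\HH-H)(\nabla\ell(w'))\ge ch^2e^{-2\pi^2\lambda/\lo}-C\iota\sigma^3.
$$
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Lambda$ be a translate of $h\Z^d$, let $B$ satisfy $\lo|z|^2\le2B(z)\le\hi|z|^2$, and let $\pi_B$ be the probability on $\Lambda$ proportional to $e^{-B/\theta}$. Comparison with an integral in each coordinate gives
\begin{equation}\label{sum}
\sum_{z\in\Lambda}e^{-\lo|z|^2/(4\theta)}\le C(\sigma/h)^d.
\end{equation}
The discrete cube $\Lambda\cap[-\sigma,\sigma]^d$ has at least $\max\{2,\sigma/h\}$ points in each direction, and $B\le C\sigma^2$ on it. Therefore
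\begin{equation}\label{moments}
\E_{\pi_B}e^{\lo|z|^2/(4\theta)}\le e^{C\sigma^2/\theta},\qquad\E_{\pi_B}|z|^4\le C\sigma^4,
\end{equation}
where the second bound follows from the first by Jensen's inequality with the power $\theta/\sigma^2\le1$. If $\lambda\ge1$, then $\sigma^2\le2\theta$, so $\pi_B$ dominates $c$ times the uniform law on the cube. Its covariance is then at least $c\sigma^2I$.

Given $p$, set $v:=\nabla H(p)$, $\Lambda:=h\Z^d-v$ and $B_1(z):=\ell(v+z)-\ell(v)-p\cdot z$. Then $\mu^p$ is the translate of $\pi_{B_1}$ by $v$, and
$$
(\HH-H)(p)=\theta\log\sum_{z\in\Lambda}e^{-B_1(z)/\theta},\qquad\nabla(\HH-H)(p)=\E_{\pi_{B_1}}z.
$$
This proves $|\nabla\HH-\nabla H|\le C\sigma$ and (i).

Let $Q:=D^2\ell(\tilde v)$ with $|\tilde v-v|\le h$. Set $B_0(z):=\frac12z\cdot Qz$ and $B_s:=(1-s)B_0+sB_1$. Then $|B_1-B_0|\le C\iota(|z|^3+h|z|^2)$, and \eqref{moments} holds for every $B_s$, $s\in[0,1]$. The derivatives in $s$ of $\theta\log\sum_\Lambda e^{-B_s/\theta}$ and of $\E_{\pi_{B_s}}z$ are $-\E_{\pi_{B_s}}(B_1-B_0)$ and $-\theta^{-1}\mathrm{Cov}_{\pi_{B_s}}(z,B_1-B_0)$. Hence
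\begin{equation}\label{freeze}
\big|(\HH-H)(p)-\theta\log\Theta(v)\big|\le C\iota\sigma^3,\qquad\big|\nabla(\HH-H)(p)-\theta Q^{-1}\nabla\log\Theta(v)\big|\le C\iota\sigma^4/\theta,
\end{equation}
where $\Theta(v):=\sum_{w\in h\Z^d}e^{-B_0(w-v)/\theta}$, with $Q$ kept fixed. By the Poisson summation formula,
$$
\Theta(v)=\frac{(2\pi\lambda)^{d/2}}{\sqrt{\det Q}}\,\vartheta(v/h),\qquad\vartheta(y):=\sum_{n\in\Z^d}e^{-2\pi^2\lambda\,n\cdot Q^{-1}n}\cos(2\pi n\cdot y).
$$
Choose $\lambda_0\ge1$ such that $|\vartheta-1|+|\nabla\vartheta|\le Ce^{-2a_0\lambda}\le1/2$ for $\lambda\ge\lambda_0$. For such $\lambda$, \eqref{freeze} with $\tilde v=v$ gives (iii) and
$$
|\nabla\HH-\nabla H|\le C(\iota\theta+h\lambda e^{-2a_0\lambda})\le C(\iota\theta+he^{-a_0\lambda}).
$$
For $\lambda\le\lambda_0$ the last bound holds because $\sigma\le Ch$. For $p=\nabla L(\alpha)$ we have $\nabla L(\alpha)-\nabla\ell(\alpha)=\nabla\ell(\nabla H(p))-\nabla\ell(\nabla\HH(p))$, and (ii) follows.

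For (iv), apply \eqref{freeze} at $v=w$ and at $v=w'$, both times with $\tilde v=w$. It remains to bound $\theta\log(\Theta(w)/\Theta(w'))$ from below. We have $\Theta(w)\ge1$. Since $w'$ is at distance $h/2$ from $h\Z^d$, \eqref{sum} gives $\Theta(w')\le Ce^{-\lo/(16\lambda)}$ for $\lambda\le1$. This yields the lower bound $ch^2$ if $\lambda$ is less than a small constant. Otherwise $\theta\ge ch^2$ and $\vartheta(0)\le C$, so
$$
\log\frac{\Theta(w)}{\Theta(w')}\ge\frac{\vartheta(0)-\vartheta(\mathbf e_1/2)}{\vartheta(0)}\ge c\sum_{n_1\text{ odd}}e^{-2\pi^2\lambda\,n\cdot Q^{-1}n}\ge ce^{-2\pi^2\lambda/\lo}.
$$
The result follows.
\end{proof}

\begin{lemma}\label{entropy}
Let $V$ have a law $\nu$ on $h\Z^d$, and set $\kappa:=\sum_w\nu(w)\log(\nu(w)/\mu_\alpha(w))$. Then, for $R\ge C\sigma$,
$$
\E|V-\alpha|^2\le C(\theta\kappa+\sigma^2),\qquad\E\big[|V-\alpha|^2\one_{|V-\alpha|>R}\big]\le C(\theta\kappa+\theta^2/R^2).
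$$
\end{lemma}

\begin{proof}
We use the entropy inequality $\E_\nu\varphi\le\kappa+\log\E_{\mu_\alpha}e^\varphi$ and Lemma \ref{step}(i). For the first bound take $\varphi=\lo|w-\alpha|^2/(8\theta)$. For the second take $\varphi=\lo|w-\alpha|^2\one_{|w-\alpha|>R}/(16\theta)$, and note that
$\E_{\mu_\alpha}e^\varphi\le1+e^{(C\sigma^2-\lo R^2/16)/\theta}\le1+C\theta/R^2$ if $R/\sigma$ is large enough.
\end{proof}

\section{An error estimate for the finite MFG}\label{secupper}

\subsection{Stability of the optimal trajectories}

Fix a MFG equilibrium $\xi^*$ with flow $m$. Write $J:=J_m$ and
$$
u(x):=\min_{\gamma(0)=x}J(\gamma),\qquad p_\gamma(t):=-\int_t^TD_xf(\gamma(s),m(s))\,\dd s-D_xg(\gamma(T),m(T)).
$$
Minimizers satisfy the Euler--Lagrange equation $\dot\gamma=\nabla H(p_\gamma)$. Their speed is therefore bounded in terms of $\ell$, $T$, $\|D_xf\|_\infty$ and $\|D_xg\|_\infty$, and $m$ is Lipschitz for $d_1$. The function $u$ is bounded and Lipschitz. By translating curves we obtain
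\begin{equation}\label{translate}
u(\gamma(0)+z)\le J(\gamma+z)\le J(\gamma)-p_\gamma(0)\cdot z+C_0|z|^2\qquad\forall\;\gamma\in W^{1,2},\ z\in\R^d.
\end{equation}
If $u$ is differentiable at $x$, it follows that every minimizer issued from $x$ has $p_\gamma(0)=-\nabla u(x)$. As $(\gamma,p_\gamma)$ solves a Lipschitz differential system, this minimizer is unique and Borel in $x$. We call it $\gamma^x$. By {\bf(H3)}, $\xi^*$ is the law of $\gamma^X$, where $X$ has law $m_0$.

The cost $J$ need not grow quadratically around $\gamma^x$ uniformly in $x$. The next lemma is an averaged substitute.

\begin{lemma}\label{stab}
Let $X$ have law $m_0$ and let $\bar\gamma$ be a random $W^{1,2}$ curve with $\bar\gamma(0)=X$. Let $\rho\ge0$ be a random variable with $\E[\rho^4\,|\,X]\le r^4$ almost surely, for a number $r>0$. Then
$$
\E\Big[\big(\rho\,\|\dot{\bar\gamma}-\dot\gamma^X\|_{L^2}-J(\bar\gamma)+u(X)\big)_+\Big]\le Cr^2.
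$$
\end{lemma}

\begin{proof}
For $\eta\ge0$ and a differentiability point $x$ of $u$, set
$$
\omega(x,\eta):=\sup_{\gamma(0)=x}\big\{\eta\|\dot\gamma-\dot\gamma^x\|_{L^2}-J(\gamma)+u(x)\big\}\ge0.
$$
This function is nondecreasing in $\eta$. It is Borel, since $\dot\gamma$ may be restricted to a countable dense subset of $L^2$. We claim that $\int\omega(x,\eta)\,\dd m_0(x)\le C\eta^2$. The lemma follows, because Markov's inequality gives
$$
\E[\omega(X,\rho)\,|\,X]\le\omega(X,r)+\sum_{j\ge0}2^{-4j}\omega(X,2^{j+1}r).
$$

To prove the claim, fix $b$ with $\|b\|_{L^2}\le1$. By the direct method, $\eta\int_0^Tb\cdot(\dot\gamma-\dot\gamma^x)\,\dd t-J(\gamma)+u(x)$ has a maximizer $\gamma$ among the curves issued from $x$, and $\dot\gamma=\nabla H(p_\gamma+\eta b)$. With $q:=p_\gamma(0)-p_{\gamma^x}(0)$, we get
$$
|\dot\gamma(t)-\dot\gamma^x(t)|\le C\Big(\eta|b(t)|+|q|+\int_0^t|\gamma-\gamma^x|\,\dd s\Big).
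$$
By Gronwall's lemma, $\|\dot\gamma-\dot\gamma^x\|_{L^2}\le C_1(\eta+|q|)$. Adding \eqref{translate} for $(\gamma,z)$ and for $(\gamma^x,-z)$ gives
$$
q\cdot z-J(\gamma)+u(x)\le A_z(x):=2u(x)-u(x+z)-u(x-z)+2C_0|z|^2.
$$
Note that $A_z=A_{-z}$, and that $A_z\ge0$ by \eqref{translate}. Set $z_i:=C_1\sqrt d\,\eta\,\mathbf e_i$. One of the vectors $z=\pm z_i$ satisfies $q\cdot z\ge C_1\eta|q|$. Taking the supremum over $b$, we conclude that
$$
\omega(x,\eta)\le C_1\eta^2+\sum_{i=1}^dA_{z_i}(x).
$$
Let $\chi_0\in C_c^\infty(\R^d)$ dominate the density of $m_0$. Moving the second difference from $u$ to $\chi_0$, we find
$$
\int A_z\,\dd m_0\le\int A_z\chi_0\,\dd x\le\big(\|u\|_\infty\|D^2\chi_0\|_{L^1}+2C_0\|\chi_0\|_{L^1}\big)|z|^2,
$$
which proves the claim.
\end{proof}

\subsection{Convergence rate}

\begin{theorem}\label{upper}
Assume {\bf(H1)}--{\bf(H3)} and let $a_0=\pi^2/\hi$. There exist $\delta,C>0$ such that, for every $\delta$-fine discretization, every discrete equilibrium $\xi$ and every MFG equilibrium $\xi^*$,
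$$
\sup_{t\in[0,T]}d_1(e_t\sharp\xi,e_t\sharp\xi^*)\le d_1(\xi,\xi^*)\le C\,r_{a_0}.
$$
In particular, $\xi^*$ is unique.
\end{theorem}

\begin{proof}
Write $r:=r_{a_0}$. We have $\dx\le\dt\le r$ and $\epsilon\le r^2$. Moreover
\begin{equation}\label{noise}
\dt\,\sigma^2=\epsilon+\dt\,h^2\le Cr^2,
\end{equation}
because $\dt\,h^2\le\epsilon$ if $\lambda\ge1$, and $h\le Cr$ otherwise.

Let $X$ have law $m_0$, let $\hat X$ be the center of its cell, and set $s:=\hat X-X$. Given $X$, let $Y$ have law $\xi^{\hat X}$, and let $V_k$ be its velocities. Thus $Y$ has law $\xi$. Write $\E_k$ for the conditional expectation given $(X,V_0,\dots,V_{k-1})$, and $\nu_k$ for the corresponding conditional law of $V_k$. Define
$$
\alpha_k:=\E_kV_k,\qquad\zeta_k:=V_k-\alpha_k,\qquad\kappa_k:=\sum_w\nu_k(w)\log\frac{\nu_k(w)}{\mu_{\alpha_k}(w)}\ge0,\qquad S:=\epsilon\,\E\sum_k\kappa_k.
$$
These random variables take finitely many values. Let $\bar\gamma$ and $W$ be the piecewise affine curves with slopes $\alpha_k$ and $\zeta_k$, starting from $X$ and $0$ respectively. Then $Y=\bar\gamma+s+W$. Setting $\DD:=\|\dot{\bar\gamma}-\dot\gamma^X\|_{L^2}$, we obtain
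\begin{equation}\label{couple}
\sup_td_1(M(t),m(t))\le d_1(\xi,\xi^*)\le\E\|Y-\gamma^X\|\le C\big(\E\DD+r+\E\|W\|\big).
\end{equation}

\noindent\emph{Step 1: optimality in the finite game.} Set $v_k:=(\gamma^X(t_{k+1})-\gamma^X(t_k))/\dt$. We claim that
\begin{equation}\label{opt}
\E\Big[\dt\sum_kL(\alpha_k)+G_M^\Delta(Y)\Big]+S=\E\,U_0(\hat X)\le\E\Big[\dt\sum_kL(v_k)+G_M^\Delta(\gamma^X+s)\Big]+Cr^2.
\end{equation}
By \eqref{logmu}, $\E_k[\ell(V_k)+\theta\log\nu_k(V_k)]=L(\alpha_k)+\theta\kappa_k$. Since $\xi^{\hat X}(Y)=\prod_k\nu_k(V_k)$, the equality follows by taking logarithms in \eqref{gibbs}.

For the inequality, fix $X$. Let $\mathbb Q$ be the law of the path $\tilde Y$ issued from $\hat X$ with independent velocities $\tilde V_k$ of laws $\mu_{v_k}$. Let $A$ be the event that its nodes lie in $\St$, and set
$$
\Xi:=\dt\sum_k\nabla L(v_k)\cdot(\tilde V_k-v_k)+G_M^\Delta(\tilde Y)-G_M^\Delta(\gamma^X+s).
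$$
Summing \eqref{gibbs} over all paths and using \eqref{logmu}, we get
$$
U_0(\hat X)=\dt\sum_kL(v_k)+G_M^\Delta(\gamma^X+s)-\epsilon\log\E_{\mathbb Q}\big[\one_Ae^{-\Xi/\epsilon}\big].
$$
The sequence $\tilde Y(t_k)-\gamma^X(t_k)-s$ is a centered martingale, with variance at most $Cr^2$ by Lemma \ref{step}(i) and \eqref{noise}. The vectors $\nabla L(v_k)$ are bounded. Hence {\bf(H2)} gives $|\E_{\mathbb Q}\Xi|+\E_{\mathbb Q}\Xi^2\le Cr^2$. For small $\delta$, the curve $\gamma^X+s$ stays at distance at least $1$ from the complement of $[-N_s,N_s]^d$. So $\mathbb Q(A^c)\le Cr^2\le1/2$ by Doob's inequality, and $|\E_{\mathbb Q}[\Xi\one_{A^c}]|\le Cr^2$ by the Cauchy--Schwarz inequality. Jensen's inequality now yields
$$
-\epsilon\log\E_{\mathbb Q}\big[\one_Ae^{-\Xi/\epsilon}\big]\le\epsilon\log2+\E_{\mathbb Q}[\Xi\,|\,A]\le Cr^2,
$$
which proves \eqref{opt}.
\smallskip

\noindent\emph{Step 2: monotonicity.} Set $\Phi:=G_M^\Delta-G_m^\Delta$. Since $Y(t_k)$ and $\gamma^X(t_k)$ have laws $M(t_k)$ and $m(t_k)$, monotonicity gives $\E\Phi(Y)\ge\E\Phi(\gamma^X)$. Since $D_xf$ and $D_xg$ are Lipschitz in the measure, $|\Phi(\gamma^X+s)-\Phi(\gamma^X)|\le C\dx\,d_1(\xi,\xi^*)$. Therefore \eqref{couple} and \eqref{opt} imply
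\begin{equation}\label{mono}
\E\Big[\dt\sum_k\big(L(\alpha_k)-L(v_k)\big)+G_m^\Delta(Y)-G_m^\Delta(\gamma^X+s)\Big]+S\le C\big(r^2+r\,\E\DD+\E\|W\|^2\big).
\end{equation}

\noindent\emph{Step 3: return to the continuous cost.} We use four estimates. First, $L-\ell$ is $Cr$-Lipschitz by Lemma \ref{step}(ii). Also $\dt\sum_k|\alpha_k-v_k|\le\sqrt T\,\DD$, and $\dt\sum_k\ell(v_k)\le\int_0^T\ell(\dot\gamma^X)\,\dd t$ by convexity. Thus
$$
\dt\sum_k\big(L(\alpha_k)-L(v_k)\big)\ge\int_0^T\big(\ell(\dot{\bar\gamma})-\ell(\dot\gamma^X)\big)\,\dd t-Cr\DD.
$$
Second, $\E[W\,|\,X]=0$, so Taylor's formula gives
$$
\E\big[G_m^\Delta(\gamma^X+s+W)-G_m^\Delta(\gamma^X+s)\big]\ge-C\,\E\|W\|^2.
$$
Third, since $D_xf$ and $D_xg$ are bounded and Lipschitz,
$$
G_m^\Delta(\bar\gamma+s+W)-G_m^\Delta(\gamma^X+s+W)\ge G_m^\Delta(\bar\gamma)-G_m^\Delta(\gamma^X)-C(r+\|W\|)\min\{1,\DD\}.
$$
Fourth, the function $F(y,t):=f(\gamma^X(t)+y,m(t))-f(\gamma^X(t),m(t))$ is $C$-Lipschitz in $y$ and $C|y|$-Lipschitz in $t$, because $D_xf$, $\gamma^X$ and $m$ are Lipschitz. Hence $t\mapsto F(\bar\gamma(t)-\gamma^X(t),t)$ has total variation at most $C\DD$, and
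$$
G_m^\Delta(\bar\gamma)-G_m^\Delta(\gamma^X)\ge G_m(\bar\gamma)-G_m(\gamma^X)-C\dt\,\DD.
$$
Inserting these estimates in \eqref{mono}, we arrive at
\begin{equation}\label{gap}
\E[J(\bar\gamma)-u(X)]+S\le C\Big(r^2+r\,\E\DD+\E\|W\|^2+\E\big[\|W\|\min\{1,\DD\}\big]\Big).
\end{equation}

\noindent\emph{Step 4: the fluctuations.} Near singularities of the value function, $\nu_k$ can be far from $\mu_{\alpha_k}$. We use $S$ to pay for such steps. Set $R:=r/\dt\ge1$, so that Lemma \ref{entropy} applies for small $\delta$. Define
$$
I_k:=\one_{\{\theta\kappa_k\le\sigma^2,\ |\zeta_k|\le R\}},\qquad\zeta_k':=I_k\zeta_k-\E_k[I_k\zeta_k],\qquad\zeta_k'':=\zeta_k-\zeta_k',
$$
and split $W=W'+W''$ accordingly. Both parts are martingales at the grid times. We have $\theta^2/R^2=\epsilon^2/r^2\le r^2$. Applying Lemma \ref{entropy} separately on $\{\theta\kappa_k\le\sigma^2\}$ and on its complement, we get
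$$
\dt\,|\zeta_k'|\le2r,\qquad\E_k|\zeta_k'|^2\le C\sigma^2,\qquad\E_k|\zeta_k''|^2\le\E_k\big[(1-I_k)|\zeta_k|^2\big]\le C(\theta\kappa_k+r^2).
$$
The Burkholder--Rosenthal inequality \cite[Theorem 21.1]{Bu} bounds the fourth moment of the maximum of a martingale, started at $0$ and with increments $\beta_k$, by $C\,\E[(\sum_k\E_k|\beta_k|^2)^2+\max_k|\beta_k|^4]$. We apply it to $W'$, conditionally on $X$, and we apply Doob's inequality to $W''$. With \eqref{noise}, this gives
\begin{equation}\label{W}
\E\big[\|W'\|^4\,\big|\,X\big]\le Cr^4,\qquad\E\|W''\|^2\le C\dt\,(S+r^2).
\end{equation}
In particular, $\E\|W\|^2\le C(r^2+\dt\,S)$ and $\E[\|W''\|\min\{1,\DD\}]\le C\big((S+r^2)\,\dt\,\E\DD\big)^{1/2}$. For small $\delta$, Young's inequality turns \eqref{gap} into
$$
\E[J(\bar\gamma)-u(X)]+\tfrac12S\le Cr^2+C_2\,\E\big[(r+\|W'\|)\DD\big].
$$
Set $\rho:=r+C_2(r+\|W'\|)$. By \eqref{W} and Lemma \ref{stab},
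$$
r\,\E\DD+\tfrac12S\le Cr^2+\E\big[\rho\DD-J(\bar\gamma)+u(X)\big]\le Cr^2.
$$
Thus $\E\DD\le Cr$ and $\E\|W\|\le Cr$, and \eqref{couple} proves the estimate. Uniqueness follows by letting $r\to0$.
\end{proof}

\section{A lower bound and the optimal order}\label{seclower}

\subsection{Construction of the example}

Fix any $\ell$ satisfying {\bf(H1)}. The example has three distant groups of players. Two of them detect the terms $\dt$, $\sqrt\epsilon$ and $\iota\theta$ in \eqref{rate}, and the third detects the lattice.

Choose $p_0\ne p_1$ in $\R^d$. If $\iota=1$, we require $\det D^2H(p_0)\ne\det D^2H(p_1)$. This is possible by the J\"orgens--Calabi--Pogorelov theorem: a convex $C^2$ function on $\R^d$ whose Hessian has constant positive determinant is a quadratic polynomial (see \cite[Chapter 4]{Fi}). With $b:=(p_1-p_0)/T$, set
$$
f_1(y):=b\cdot y,\quad g_1(y):=-p_1\cdot y,\qquad f_2(y):=-b\cdot y,\quad g_2(y):=-p_0\cdot y.
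$$
For the third group, consider the $1$-strongly convex functions
$$
\phi_0(y):=\tfrac12|y|^2+TH(-y),\qquad\phi_1(y):=\tfrac12|y|^2+T\HH(-y),
$$
their Legendre transforms $\phi_i^*$, and the $1$-Lipschitz maps $y_i:=\nabla\phi_i^*=(\nabla\phi_i)^{-1}$. By Lemma \ref{step}(ii) there is $R_0$, independent of $h,\theta\le1$, such that $|y_i(x)|\le R_0$ for $|x|\le2$. Let $f_3:=0$. Let $g_3$ be a smooth, convex, Lipschitz function with bounded Hessian which equals $|y|^2/2$ for $|y|\le R_0+1$.

Let $\bar m$ be a smooth probability density, supported in the unit ball and positive on $\{|x|\le1/2\}$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For a large integer $R$, set $x_j:=5jR\,\mathbf e_1$ and
\begin{equation}\label{example}
(f,g)(x):=\sum_{j=1}^3\chi\Big(\frac{|x-x_j|}{R}\Big)\,(f_j,g_j)(x-x_j),\qquad m_0:=\frac13\sum_{j=1}^3\bar m(\cdot-x_j).
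\end{equation}
These data are smooth and compactly supported, and $f,g$ do not depend on the measure. So {\bf(H2)}--{\bf(H3)} hold and the discrete equilibrium $\xi$ is unique. Since $f_j(0)=g_j(0)=0$, the Lipschitz constants of $f$ and $g$ are bounded independently of $R$. For large $R$, the optimal trajectories of group $j$ therefore stay within distance $R$ of $x_j$.

Let $\xi_j^*$ be the law of $\gamma^{x_j+X}-x_j$, where $X$ has law $\bar m$. It is concentrated on solutions of the Euler--Lagrange equation for $(f_j,g_j)$. Let $\xi_j^x$ be the probability defined as in \eqref{gibbs}, with the data $(f_j,g_j)$ and the infinite grid $\dx\,\Z^d$ in place of $\St$. Set $\xi_j:=\sum_x\bar m(E_x)\xi_j^x$ and
$$
\EE:=d_1(e_T\sharp\xi,e_T\sharp\xi^*).
$$

\begin{lemma}\label{local}
If $R$ is fixed large enough and then $\delta$ small enough, every $\delta$-fine discretization satisfies
$$
d_1(\xi_j,\xi_j^*)\le C\big(d_1(\xi,\xi^*)+\epsilon\big),\qquad d_1(e_T\sharp\xi_j,e_T\sharp\xi_j^*)\le C(\EE+\epsilon),\qquad j=1,2,3.
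$$
\end{lemma}

\begin{proof}
Translate the grid point $x_j$ to the origin. Let $x$ be a grid point with $|x|\le2$, and let $\mathbb P$ be the law of the path issued from $x$ with independent velocities of law $\mu^0$. By \eqref{gibbs}, $\xi^x$ and $\xi_j^x$ are proportional to $F\,\mathbb P$ and $F_j\mathbb P$, where
$$
0\le F\le e^{K\|\gamma\|/\epsilon},\qquad e^{-K\|\gamma\|/\epsilon}\le F_j\le e^{K\|\gamma\|/\epsilon},\qquad F=F_j\ \text{ on }\{\|\gamma\|\le R\}.
$$
Here $K$ is independent of $R$, and the last property holds once $N_s\ge16R$. We have $\|\gamma\|\le2+\dt\sum_k|V_k|$, and Lemma \ref{step}(i)--(ii) gives $\E_{\mathbb P}e^{(K+2)|V_k|/\theta}\le e^{C/\theta}$. Hence $\E_{\mathbb P}e^{(K+2)\|\gamma\|/\epsilon}\le e^{K'/\epsilon}$, with $K'$ independent of $R$. By Jensen's inequality, $\E_{\mathbb P}F_j\ge e^{-K'/\epsilon}$. For $R\ge2K'+1$ it follows that
$$
\E_{\mathbb P}\big[(1+\|\gamma\|)(F+F_j)\one_{\|\gamma\|>R}\big]\le2e^{(K'-R)/\epsilon}\le2e^{-1/\epsilon}\,\E_{\mathbb P}F_j\le\epsilon\,\E_{\mathbb P}F_j.
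$$
Thus $(1+\|\gamma\|)\one_{\|\gamma\|>R}$ has integral $O(\epsilon)$ under both $\xi^x$ and $\xi_j^x$, and on $\{\|\gamma\|\le R\}$ these measures differ by a factor $1+O(\epsilon)$. The same holds around the other two centers.

Let $\varphi$ be $1$-Lipschitz on $\Gamma$, with $\varphi(0)=0$. The function $\tilde\varphi(\gamma):=\varphi(\gamma)\chi(\|\gamma\|/R)$ is $C$-Lipschitz and bounded by $2R$. It vanishes on the paths that stay within distance $R$ of another center. Therefore
$$
\int\tilde\varphi\,\dd(\xi-\xi^*)=\frac13\int\varphi\,\dd(\xi_j-\xi_j^*)+O(\epsilon),
$$
and the first inequality follows by Kantorovich--Rubinstein duality. For the second, use $\varphi(\gamma(T))\chi(|\gamma(T)|/R)$ with $\varphi$ defined on $\R^d$.
\end{proof}

From now on $R$ is fixed, and the discretization is $\delta$-fine with $\delta$ small enough.

\begin{lemma}\label{sweep}
There is a constant $\lambda_1\ge1$ such that $\dt\le C\EE$ for all $\lambda$, while $\iota\theta\le C\EE$ and $\sqrt\epsilon\le Cd_1(\xi,\xi^*)$ for $\lambda\ge\lambda_1$.
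\end{lemma}

\begin{proof}
Set $\varphi(\gamma):=b\cdot(\gamma(T)-\gamma(0))-H(p_1)+H(p_0)$. Under $\xi_1^*$ and $\xi_2^*$ the velocities are $\nabla H(p_0+tb)$ and $\nabla H(p_1-tb)$, so $\varphi=0$ almost surely. Under $\xi_1$ and $\xi_2$ the weight \eqref{gibbs} factorizes: the $V_k$ are independent, with laws $\mu^{p_0+t_{k+1}b}$ and $\mu^{p_1-t_{k+1}b}$ respectively. Consider the convex function $\psi(t):=\HH(p_0+tb)$. The numbers $\beta_j:=\int\varphi\,\dd\xi_j$ are
$$
\beta_1=\dt\sum_k\psi'(t_{k+1})-H(p_1)+H(p_0),\qquad\beta_2=\dt\sum_k\psi'(t_k)-H(p_1)+H(p_0).
$$
By Lemma \ref{step}(ii) and the strict convexity of $H$, we have $\beta_1-\beta_2=\dt\,(\psi'(T)-\psi'(0))\ge c\dt$. Since $\psi'$ is increasing,
$$
\beta_2\le\beta:=(\HH-H)(p_1)-(\HH-H)(p_0)\le\beta_1.
$$
The initial laws of $\xi_j$ and $\xi_j^*$ are at distance at most $C\dx$. Lemma \ref{local} therefore gives
$$
\max\{c\dt,|\beta|\}\le|\beta_1|+|\beta_2|\le C(\EE+\epsilon+\dx)\le C(\EE+\delta\dt).
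$$
Thus $\dt+|\beta|\le C\EE$. If $\iota=1$, Lemma \ref{step}(iii) and the choice of $p_0,p_1$ yield $|\beta|\ge c\theta$ for $\lambda\ge\lambda_1$, provided $\lambda_1$ is large and $\delta$ is small.

Let $\lambda\ge1$. Under $\xi_1$, the variable $\varphi-\beta_1$ is a sum of $N$ independent centered terms. By Lemma \ref{step}(i), its variance is at least $c\epsilon$ and its fourth moment is at most $C\epsilon^2$. H\"older's inequality gives $\int|\varphi|\,\dd\xi_1\ge\frac12\int|\varphi-\beta_1|\,\dd\xi_1\ge c\sqrt\epsilon$. Since $|\varphi|$ is Lipschitz and vanishes $\xi_1^*$-almost everywhere, Lemma \ref{local} gives $\sqrt\epsilon\le C(d_1(\xi,\xi^*)+\epsilon)$. The last term is absorbed for small $\delta$.
\end{proof}

\begin{lemma}\label{lattice}
With $a_1:=(d+2)(1+2\pi^2/\lo)$, we have $he^{-a_1\lambda}\le C\big(\EE+\sigma\sqrt{\dt}+\iota\sigma^2\big)$.
\end{lemma}

\begin{proof}
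\emph{Step 1: reduction to the maps $y_0$ and $y_1$.} Under $\xi_3^*$, the path issued from $x$ ends at the unique critical point of the strictly convex function $y\mapsto T\ell((y-x)/T)+g_3(y)$. This point is $y_0(x)$.

Let $x$ be a grid point with $|x|\le2$, and set $y:=y_1(x)$ and $\Psi(y'):=g_3(y')-g_3(y)-y\cdot(y'-y)$. Then
$$
\tfrac12\min\{|y'-y|^2,|y'-y|\}\le\Psi(y')\le C|y'-y|^2.
$$
The measure $\xi_3^x$ is proportional to $e^{-\Psi(\gamma(T))/\epsilon}\,\mathbb Q$, where under $\mathbb Q$ the velocities are independent with law $\mu^{-y}$. Under $\mathbb Q$, the point $\gamma(T)$ has mean $x+T\nabla\HH(-y)=y$ and variance at most $C\dt\,\sigma^2$. Reweighting by a decreasing function of $\Psi$ does not increase the mean of $\Psi$. Hence $\int\Psi(\gamma(T))\,\dd\xi_3^x\le C\dt\,\sigma^2$, and so $\int|\gamma(T)-y_1(x)|\,\dd\xi_3^x\le C\sigma\sqrt{\dt}$. Since $y_1$ is $1$-Lipschitz and $\epsilon+\dx\le2\sigma\sqrt{\dt}$, Lemma \ref{local} gives
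\begin{equation}\label{reduce}
d_1(y_0\sharp\bar m,y_1\sharp\bar m)\le C\big(\EE+\sigma\sqrt{\dt}\big).
\end{equation}

Set $\Upsilon:=\phi_1-\phi_0$, which is $C\sigma$-Lipschitz by Lemma \ref{step}(ii). The point $y_i(x)$ minimizes the $1$-strongly convex function $y\mapsto\phi_i(y)-x\cdot y$. Adding the two resulting inequalities gives $|y_1(x)-y_0(x)|^2\le\Upsilon(y_0(x))-\Upsilon(y_1(x))$. Therefore
\begin{equation}\label{dual}
\int|y_1-y_0|^2\,\dd\bar m\le C\sigma\,d_1(y_0\sharp\bar m,y_1\sharp\bar m).
\end{equation}

\noindent\emph{Step 2: oscillation of $y_1-y_0$.} Set $\eta:=e^{-(1+2\pi^2/\lo)\lambda}$. Then
$$
\sigma^2\eta\le h^2e^{-2\pi^2\lambda/\lo},\qquad he^{-a_1\lambda}\le\sigma\eta^{d+2}\le\sigma\eta.
$$
If $\eta\le K\iota\sigma$, with $K$ a large constant, the lemma is immediate. Assume the opposite.

Given $x\in\R^d$, let $w\in h\Z^d$ be nearest to $\nabla H(-y_0(x))$. Set $y:=-\nabla\ell(w)$ and $y':=-\nabla\ell(w+\frac h2\mathbf e_1)$. Both points are within $Ch$ of $y_0(x)$, and Lemma \ref{step}(iv) gives $\Upsilon(y)-\Upsilon(y')\ge c\sigma^2\eta$. The points $z:=\nabla\phi_1(y)$ and $z':=\nabla\phi_0(y')$ are within $C_3\sigma$ of $x$. By the definition of the Legendre transform,
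$$
(\phi_1^*-\phi_0^*)(z)\le-\Upsilon(y),\qquad(\phi_1^*-\phi_0^*)(z')\ge-\Upsilon(y').
$$
The gradient of $\phi_1^*-\phi_0^*$ is $y_1-y_0$, so $|y_1-y_0|\ge c\sigma\eta$ at some point of the segment $[z,z']$. Since $y_1-y_0$ is $2$-Lipschitz, every ball of radius $(C_3+1)\sigma$ contains a ball of radius $c\sigma\eta$ on which $|y_1-y_0|\ge c\sigma\eta$, for a smaller $c$. Packing $c\sigma^{-d}$ disjoint balls of radius $(C_3+1)\sigma$ in $\{|x|\le1/2\}$, we obtain
$$
\int|y_1-y_0|^2\,\dd\bar m\ge c\sigma^2\eta^{d+2}\ge c\sigma he^{-a_1\lambda}.
$$
The result follows from \eqref{reduce} and \eqref{dual}.
\end{proof}

\begin{theorem}\label{lower}
Let $d\ge1$, $T>0$ and let $\ell$ satisfy {\bf(H1)}. For the game \eqref{example} there exist $\delta,c>0$ such that every $\delta$-fine discretization satisfies
$$
d_1(\xi,\xi^*)\ge c\,r_{a_1}.
$$
If $\ell$ is not a quadratic polynomial, then also $d_1(e_T\sharp\xi,e_T\sharp\xi^*)\ge c\,r_{a_1}$.
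\end{theorem}

\begin{proof}
We have $\dt\le C\EE$ by Lemma \ref{sweep}, and $\EE\le d_1(\xi,\xi^*)$.

If $\lambda\le\lambda_1$, then $\sigma\le Ch$, and Lemma \ref{lattice} gives $h\le C\EE+C(\sqrt{\dt}+h)h$. Thus $h\le C\EE$ for small $\delta$. Since $\sqrt\epsilon+\theta\le Ch$, we get $r_{a_1}\le C\EE$.

If $\lambda\ge\lambda_1$, then $\sigma^2\le2\theta$, and Lemmas \ref{sweep} and \ref{lattice} give $r_{a_1}\le C(\EE+\sqrt\epsilon)\le Cd_1(\xi,\xi^*)$. If moreover $\iota=1$, then $\sqrt\epsilon\le\dt+\theta\le C\EE$, so $r_{a_1}\le C\EE$.
\end{proof}

\subsection{The best choice of the parameters}

We finally optimize over $\dt$ and $\epsilon$. Set $\varrho:=(\dx^2\log(1/\dx))^{1/3}$.

\begin{corollary}\label{order}
Let $\ell$ satisfy {\bf(H1)}, let $\delta$ be as in Theorem \ref{lower} and let $K\ge1$. The following assertions hold for $\dx$ small enough, depending on the data and on $K$.
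\begin{itemize}
\item[{\rm(i)}] Assume {\bf(H2)}--{\bf(H3)}. If $\varrho\le a_0^{1/3}\dt\le2\varrho$ and $\epsilon=\dt^2$, then $d_1(\xi,\xi^*)\le C\varrho$. This choice satisfies \eqref{HSregime} as $\dx\to0$.
\item[{\rm(ii)}] For the game \eqref{example}, every $\delta$-fine discretization satisfies $d_1(\xi,\xi^*)\ge c\varrho$. If it also satisfies $d_1(\xi,\xi^*)\le K\varrho$, then $\dt/\varrho$ and $\epsilon/\dt^2$ lie between two positive constants that depend only on $K$ and the data.
\item[{\rm(iii)}] Suppose that $\epsilon\dt\le K\dx^2$. Under {\bf(H2)}--{\bf(H3)}, the choice $\sqrt{\dx}\le\dt\le2\sqrt{\dx}$ gives $d_1(\xi,\xi^*)\le C_K\sqrt{\dx}$. For the game \eqref{example}, every such $\delta$-fine discretization, whatever $\dt$, satisfies $d_1(\xi,\xi^*)\ge c_K\sqrt{\dx}$.
\end{itemize}
If $\ell$ is not a quadratic polynomial, all these assertions also hold for $d_1(e_T\sharp\xi,e_T\sharp\xi^*)$.
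\end{corollary}

\begin{proof}
In (i) we have $a_0\lambda=a_0\dt^3/\dx^2\ge\log(1/\dx)$, so $r_{a_0}\le4\dt$. In (iii) we have $r_{a_0}\le C_K(\dt+h)$. The upper bounds follow from Theorem \ref{upper}.

For the lower bounds we use Theorem \ref{lower} and the two inequalities
$$
r_{a_1}\ge\big(\dt\cdot he^{-a_1\lambda}\big)^{1/2}=\sqrt{\dx}\,e^{-a_1\lambda/2},\qquad r_{a_1}\ge\max\{\dt,\sqrt\epsilon\}\ge(\epsilon\dt)^{1/3}=(\lambda\dx^2)^{1/3}.
$$
The first one proves (iii). If $6a_1\lambda\le\log(1/\dx)$, it also gives $r_{a_1}\ge\dx^{7/12}$, and $\dx^{7/12}/\varrho\to\infty$. Otherwise $\epsilon\dt\ge c\varrho^3$, and the second one gives $r_{a_1}\ge c\varrho$. If the error is at most $K\varrho$, we must be in the latter case, and $\dt+\sqrt\epsilon\le CK\varrho$. Together with $\epsilon\dt\ge c\varrho^3$, this shows that $\dt$ and $\sqrt\epsilon$ are both comparable to $\varrho$.
\end{proof}

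\begin{remark}
The constants $a_0$ and $a_1$ are different, which does not affect the orders in Corollary \ref{order}. For quadratic $\ell$, our lower bound is for the laws of the trajectories, and we do not claim that it is sharp for their time marginals.
\end{remark}

\end{document}
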